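\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Optimal First-Order Distributed Optimization\\ Without Knowing the Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal distributed optimization algorithms use about $\sqrt{\kappa\chi}$ communication rounds per digit of accuracy, where $\kappa$ is the condition number of the local functions and $1/\chi$ is the spectral gap of the network. To do so, they are tuned to $\chi$. We determine what a single linear algorithm can achieve on all networks at once. Over all networks with $\chi\le X$, the best possible guarantee is $\Theta\bigl((\sqrt\kappa+\log X)\sqrt\chi\bigr)$ rounds per digit. It is attained by an explicit time-invariant algorithm with $O(\log X)$ states per agent, one gradient per iteration, and one round per iteration. Ignorance of the graph therefore costs only a constant factor in rounds when $\sqrt\kappa\ge\log X$. We also determine the role of memory: each state beyond the second buys one more scale of $\chi$ at which the algorithm is accelerated. For fixed $\kappa$ and $s$ states, an algorithm that remains fast on well-connected networks loses a factor of order $X^{1/(4s-6)}$, and this exponent is sharp.
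\end{abstract}

\section{Introduction}\label{sec:intro}

A network of $n$ agents seeks the minimizer
\begin{equation*}
x^\star=\operatorname*{arg\,min}_{x\in\R^d}\ \frac1n\sum_{i=1}^n f_i(x),
\end{equation*}
where agent $i$ can evaluate $\nabla f_i$ and exchange vectors with its neighbors. The difficulty of the problem is governed by the condition number $\kappa$ of the functions and the inverse spectral gap $\chi$ of the graph. NIDS~\cite{NIDS}, whose coefficients do not depend on the graph, uses $O(\kappa+\chi)$ rounds per digit of accuracy. The optimal number is $\Theta(\sqrt{\kappa\chi})$~\cite{Scaman}, and it is attained by gradient methods~\cite{Kovalev,OGT}. These methods are tuned to $\chi$, a global quantity that no agent observes.

Sundararajan, Van Scoy, and Lessard~\cite{Canonical} organized distributed algorithms by the number of states that each agent stores. They showed that one state is not enough, and they parameterized the two-state algorithms, which include NIDS. We ask what further states can accomplish, and in particular whether one fixed algorithm can be optimal on every network. We keep the class of~\cite{Canonical} and remove its limit on memory.

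\paragraph{Algorithm properties.} \textit{An algorithm with $s$ states has the following properties.}
\begin{enumerate}[itemsep=0mm,topsep=1mm,label=P\arabic*.,ref=P\arabic*]
\item \textit{Each agent stores $s$ vectors in $\R^d$, whose initial values do not depend on the functions.}\label{P1}
\item \textit{An iteration consists of one gradient evaluation and one round of communication, in either order, followed by a state update. Several vectors may be sent in a round.}\label{P2}
\item \textit{The updates are linear, with the same scalar coefficients for all agents and iterations. The coefficients may depend on the function class but not on the graph.}\label{P3}
\end{enumerate}

\begin{assumption}\label{ass}
Each $f_i$ is $m$-strongly convex and has a $\kappa m$-Lipschitz gradient. Communication is multiplication by the Laplacian $L$ of a connected, undirected, weighted graph, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le1$.
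\end{assumption}

The normalization $\lambda_n\le1$ needs no global information: it holds for $L=(I-W)/2$ when $W$ is the Metropolis matrix. Let $y_i^k$ be the point at which agent $i$ evaluates its gradient at iteration $k$. We drop the index $i$ for vectors stacked over the agents. All constants hidden by $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute.

\begin{defn}[Time constant]
For $\chi\ge1$, let $\rho(\chi)$ be the supremum of $\limsup_k\|y^k-\1\otimes x^\star\|^{1/k}$ over all instances that satisfy Assumption~\ref{ass} with $\lambda_2\ge1/\chi$. The \emph{time constant} of the algorithm is $T(\chi)=1/(1-\rho(\chi))$, with $T(\chi)=\infty$ if $\rho(\chi)\ge1$.
\end{defn}

Designs such as~\cite{Kovalev,OGT,SVL} optimize performance at one value of $\chi$. Our subject is the whole function $T$. Some earlier methods replace the spectral gap by other global information, such as the number of agents~\cite{Olshevsky} or, for averaging, the spectral dimension~\cite{Berthier}. The adaptive method of~\cite{Kuruzov} needs no such information but is not accelerated. The closest centralized question is acceleration with an unknown strong convexity parameter. For that question there are lower bounds for preset coefficients~\cite{Arjevani}, restart schemes that lose logarithmic factors~\cite{Roulet}, and a recent study of the time scales of memory in subspace methods~\cite{Forgetting}. We know of no earlier algorithm satisfying \ref{P1}--\ref{P3} that is optimal over a wide range of $\chi$, and of no lower bound relating this range to memory.

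\subsection{Ladder algorithm}

The algorithm is parameterized by $N\ge1$ \emph{scales} $\tau_1\ge\dots\ge\tau_N\ge1$. Set
\[
\sigma=\tfrac1{2000},\qquad \eps=\frac1{2\sqrt\kappa},\qquad \gamma=\frac{\eps^2}{1-\eps^2},\qquad
c_1=\sqrt\eps,\qquad c_j=8\sqrt{1+j/N}\quad(2\le j\le N).
\]
The \emph{full} version uses $\alpha=\beta=\eps$. The \emph{reduced} version uses $\alpha=\eps^2$ and $\beta=1$.

\medskip
\noindent\textbf{Initialization:} the states $v,p,\omega,\zeta_1,\dots,\zeta_N$ are zero.

\noindent\textbf{Local gradient computation:}
\begin{align}
w&=\omega+\sigma\zeta_1, \tag{A.1}\label{A1}\\
y&=(1-\beta)p-\beta\bigl(w+(1+\gamma)(1-\alpha)v\bigr), \tag{A.2}\label{A2}\\
g_i&=\tfrac2m\nabla f_i(y_i)-y_i, \tag{A.3}\label{A3}\\
v^+&=(1-\alpha)v+\alpha g,\qquad p^+=y-\gamma g,\qquad x=-w-v^+. \tag{A.4}\label{A4}
\end{align}
\textbf{Communication and update:}
\begin{align}
\omega^+&=w+\sigma^2Lx, \tag{A.5}\label{A5}\\
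\zeta_1^+&=\zeta_1+\sigma\bigl(Lx-c_1\zeta_2-c_1^2(\tau_1^{-1}I+L)\zeta_1\bigr), \tag{A.6}\label{A6}\\
\zeta_j^+&=\zeta_j+\sigma\bigl(c_{j-1}L\zeta_{j-1}-c_j\zeta_{j+1}-c_j^2(\tau_j^{-1}I+L)\zeta_j\bigr),\qquad 2\le j\le N. \tag{A.7}\label{A7}
\end{align}

Here $\zeta_{N+1}=0$, and $L$ acts separately on each of the $d$ coordinates. The vectors $x,\zeta_1,\dots,\zeta_N$ are sent together in one round. The full version has $N+3$ states. The reduced version never uses $p$, so it has $N+2$.

Steps \eqref{A1} and \eqref{A5} form a dual ascent step with momentum $\zeta_1$, as in~\cite{Scaman}. Steps \eqref{A2}--\eqref{A4} replace the dual gradient by one primal gradient, in the spirit of~\cite{LanZhou,TMM,DVR}. The new element is the ladder \eqref{A6}--\eqref{A7}, which resembles the graded absorbing layers used in wave computations~\cite{Israeli}. Informally, in an eigendirection of $L$ with eigenvalue $\lambda$, momentum travels along the ladder until it meets a rung whose friction $1/\tau_j$ is comparable to $\sqrt\lambda$, and it is absorbed there. Each eigendirection thus selects its own momentum parameter.

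\subsection{Main results}

A momentum method tuned to $\chi=\tau^2$ has a time constant proportional to $\tau+\chi/\tau$, which is of the optimal order $\sqrt\chi$ only when $\chi$ is near $\tau^2$. Our first result says that the ladder performs like the best of all its tunings. Define
\[
\Phi(\chi)=\min\Bigl\{1+\chi,\ \min_{j\le N}\Bigl(\tau_j+\frac\chi{\tau_j}\Bigr)\Bigr\},\qquad
\Lambda=\min\Bigl\{N,\ \max_{j<N}\frac{\tau_j}{\tau_{j+1}}\Bigr\},
\]
with $\Lambda=1$ if $N=1$. Let $R_0^2=\sum_i\bigl(\|x^\star\|^2+m^{-2}\|\nabla f_i(x^\star)\|^2\bigr)$.

\begin{thm}[Sufficiency]\label{thm:suff}
Under Assumption~\ref{ass} with $\lambda_2\ge1/\chi$, the full ladder algorithm satisfies
\[
\|y^k-\1\otimes x^\star\|\le O(\kappa)\,R_0\,\bigl(1-1/\bar T\bigr)^k\quad\text{for all }k\ge0,\qquad
\bar T=O\bigl(\Lambda\,(\sqrt\kappa+N)\,\Phi(\chi)\bigr).
\]
In particular, $T(\chi)\le\bar T$. The reduced version satisfies the same bound with $\bar T$ multiplied by $\sqrt\kappa$.
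\end{thm}

Our second result says that every algorithm is limited by a profile of this shape, with one scale fewer than it has states.

\begin{thm}[Necessity]\label{thm:nec}
Suppose an algorithm with $s$ states has $T(\chi)<\infty$ for some $\chi>1$. Then $s\ge2$, and there are $\tau_1\ge\dots\ge\tau_{s-1}\ge1$ with $\tau_{s-1}\le T(1)$ such that
\[
T(\chi)\ge\Omega(s^{-3})\,\min_{j\le s-1}\Bigl(\tau_j+\frac\chi{\tau_j}\Bigr)\qquad\text{for all }\chi\ge1.
\]
\end{thm}

With finitely many states, $T(\chi)$ must therefore eventually grow linearly in $\chi$, and acceleration is possible only on a bounded range $\chi\le X$. Our third result gives the optimal guarantee on such a range, uniformly in $\kappa$ and $X$.

\begin{thm}[Optimal guarantee]\label{thm:opt}
Let $\kappa\ge1$ and $X\ge2$. The infimum of all $K$ for which some algorithm satisfies
\begin{equation}\label{eq:K}
T(\chi)\le K\sqrt\chi\qquad\text{for all }\chi\in[1,X]
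\end{equation}
is $\Theta(\sqrt\kappa+\log X)$. This order is attained by a ladder algorithm with $\lceil\log_4X\rceil+3$ states. The lower bound holds even with unlimited memory and with coefficients that follow any preset time-varying schedule.
\end{thm}

The logarithm is added to $\sqrt\kappa$ and does not multiply it. When $\sqrt\kappa\ge\log X$, a single algorithm thus meets the lower bound of~\cite{Scaman} for every $\chi\le X$, although that bound allows the algorithm to know the graph.

Section~\ref{sec:tf} develops the transfer function facts behind the lower bounds, and Section~\ref{sec:scales} shows how to choose the scales. The three theorems are proved in Appendices~\ref{app:suff}--\ref{app:opt}.

\section{Transfer function interpretation}\label{sec:tf}

For the lower bounds it suffices to take $d=1$. As in~\cite{Canonical}, an algorithm with $s$ states is a system
\[
\xi^{k+1}=A(L)\xi^k+B(L)u^k,\qquad y^k=C(L)\xi^k,\qquad u_i^k=\nabla f_i(y_i^k),
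\]
where $A(L)=I\otimes A_0+L\otimes A_1$ with $A_0,A_1\in\R^{s\times s}$, and similarly for $B$ and $C$. By \ref{P2}, either $B_1=0$ or $C_1=0$.

Consider the functions $f_i(x)=\frac m2(x-q_i)^2$. In an eigendirection of $L$ with eigenvalue $\lambda$, the closed-loop transfer function from $q$ to $y$ is
\[
H(z,\lambda)=-m\,C(\lambda)\bigl(zI-M(\lambda)\bigr)^{-1}B(\lambda),\qquad M(\lambda)=A(\lambda)+mB(\lambda)C(\lambda).
\]
The matrix $M(\lambda)$ is affine in $\lambda$. Write $H=P/Q$ in lowest terms in $\R[z,\lambda]$. Since $Q$ divides $\det(zI-M(\lambda))$, we may take $Q$ monic in $z$. Its total degree then equals its degree in $z$, which is at most $s$. The next lemma is a quantitative closed-loop form of the pole and zero conditions in~\cite{Canonical}.

\begin{lem}\label{lem:tf}
Suppose $\chi>1$ and $T(\chi)<\infty$.
\begin{enumerate}[itemsep=0mm,topsep=1mm,label=(\alph*)]
\item For every $\lambda\in[1/\chi,1]$, all roots of $Q(\cdot,\lambda)$ satisfy $|z|\le\rho(\chi)$.
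\item The polynomial $Q(\cdot,0)$ has the root $z=1$, and another root with $|z|\le\rho(1)$.
\end{enumerate}
\end{lem}

To connect the roots at $\lambda=0$ with those at $\lambda\ge1/\chi$, we let $\lambda$ be complex and use two classical inequalities.

\begin{lem}\label{lem:poly}
Let $0<a\le\frac12$, and let $\varphi$ be a polynomial of degree at most $k$. Then
\begin{align}
|\varphi(\lambda)|&\le e^{4k\sqrt b}\max_{[a,1]}|\varphi|\qquad\text{whenever }|\lambda|\le b\text{ and }b\ge a,\label{eq:bern}\\
\log|\varphi(0)|&\le4k\sqrt a+\int_a^1\log|\varphi(\lambda)|\,\frac{\sqrt a\,\mathrm d\lambda}{\pi\lambda\sqrt{(\lambda-a)(1-\lambda)}}.\label{eq:poisson}
\end{align}
The measure in \eqref{eq:poisson} has total mass one.
\end{lem}

Both lemmas are proved in Appendix~\ref{app:lem}. Together they limit how fast the poles can move.

\begin{cor}\label{cor:poles}
Suppose $\chi>1$ and $T(\chi)<\infty$, and put $a=1/\chi$. Then $1-\rho(\chi)\le4\sqrt a$. If $a\le b\le\frac1{16}$ and $\lambda$ is complex with $|\lambda|\le b$, then every root of $Q(\cdot,\lambda)$ satisfies $\re z-1\le8\sqrt b$.
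\end{cor}

\begin{proof}
We may assume $a\le\frac12$, since otherwise the claims are trivial. Let $z_j(\lambda)$ be the roots. By Newton's identities, $\sum_jz_j(\lambda)^k$ is a polynomial in $\lambda$ of degree at most $k$. By Lemma~\ref{lem:tf}(a), it is bounded by $s\rho(\chi)^k$ on $[a,1]$. Since $\limsup_k|\sum_jz_j^k|^{1/k}=\max_j|z_j|$, inequality \eqref{eq:bern} gives $|z_j(\lambda)|\le\rho(\chi)e^{4\sqrt b}$ for $|\lambda|\le b$ and $b\ge a$. Taking $\lambda=0$, $z_j=1$, and $b=a$ proves the first claim. The second follows from $e^t\le1+2t$ on $[0,1]$.
\end{proof}

\section{Choosing the scales}\label{sec:scales}

To cover the range $\chi\le X$, take the \emph{dyadic} scales $\tau_j=2^{N+1-j}$ with $N=\lceil\log_4X\rceil$. Then $\Lambda\le2$. For every $\chi\le X$ some scale lies in $[\sqrt\chi,2\sqrt\chi]$, so $\Phi(\chi)\le3\sqrt\chi$. Theorem~\ref{thm:suff} now gives the upper bound in Theorem~\ref{thm:opt}. If the number of iterations is fixed in advance, even the bound $X$ is unnecessary.

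\begin{cor}[No knowledge of the network]
Given $k\ge2$, the full dyadic ladder with $X=k^2$ satisfies
\[
\|y^k-\1\otimes x^\star\|\le O(\kappa)\,R_0\exp\Bigl(-\Omega\Bigl(\frac{k\sqrt{\lambda_2}}{\sqrt\kappa+\log k}\Bigr)\Bigr)
\]
on every instance satisfying Assumption~\ref{ass}.
\end{cor}

\begin{proof}
For $\lambda_2\ge k^{-2}$ this is Theorem~\ref{thm:suff}. Otherwise the claim is only that the error is $O(\kappa)R_0$, which Theorem~\ref{thm:suff} gives on every graph.
\end{proof}

With less memory, the scales must be spread out. The next result gives the cost of doing so. It also shows that the ladder is a canonical form as far as performance is concerned.

\begin{cor}[Value of a state]\label{cor:states}
Let $s\ge3$ and $X\ge2$.
\begin{enumerate}[itemsep=0mm,topsep=1mm,label=(\alph*)]
\item For every algorithm with $s$ states, there is a reduced ladder with $s$ states whose time constant is at most $O(s^5\kappa\,T(1))\,T(\chi)$ for all $\chi\ge1$.
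\item If an algorithm with $s$ states satisfies \eqref{eq:K}, then $K\ge\Omega(s^{-3})\bigl(X/T(1)^2\bigr)^{1/(4s-6)}$ and $K\ge\Omega(s^{-3})\,X^{1/(4s-4)}$.
\item Some reduced ladder with $s$ states has $T(1)=O(s^2\kappa)$ and satisfies \eqref{eq:K} with $K=O(s^2\kappa)\,X^{1/(4s-6)}$.
\end{enumerate}
\end{cor}

\begin{proof}
By Theorem~\ref{thm:suff}, a reduced ladder with $N=s-2$ has time constant $O(s^2\kappa)\Phi(\chi)$.

(a) If $T(\chi)=\infty$ for all $\chi>1$, any ladder will do. Otherwise use the scales $\tau_1,\dots,\tau_{s-2}$ of Theorem~\ref{thm:nec}. The remaining scale is accounted for by $1+\chi\le T(1)(\tau_{s-1}+\chi/\tau_{s-1})$.

(b) By Theorem~\ref{thm:nec}, there is $K'=O(s^3K)$ with $K'\ge K$ such that the intervals $[\tau_j/K',K'\tau_j]$ cover $[1,\sqrt X]$. The last interval ends at or before $K'T(1)$. Comparing lengths on a logarithmic scale gives $\sqrt X\le T(1)(K')^{2s-3}$. This is the first bound, and the second follows from $T(1)\le K'$.

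(c) Let $\theta=X^{1/(4s-6)}$ and use the scales $\theta^{2(s-2)},\dots,\theta^4,\theta^2$. Every number in $[1,\sqrt X]=[1,\theta^{2s-3}]$ is within a factor $\theta$ of a scale or of $1$. Hence $\Phi(\chi)\le2\theta\sqrt\chi$ for $\chi\le X$, while $\Phi(1)=2$.
\end{proof}

Fix $\kappa$, and consider algorithms whose time constant $T(1)$ on perfectly connected networks stays bounded as $X$ grows. Three, four, and five states then lose factors of exact order $X^{1/6}$, $X^{1/10}$, and $X^{1/14}$. Without the condition on $T(1)$, the optimal exponent lies between $1/(4s-4)$ and $1/(4s-6)$, so it still decreases strictly with each added state. Part (b) also shows that a loss polylogarithmic in $X$ requires on the order of $\log X/\log\log X$ states. For fixed $\kappa$, the memory used in Theorem~\ref{thm:opt} is therefore nearly minimal. Table~\ref{tab} summarizes the upper bounds.

\begin{table}[htb]
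\centering
\caption{Rounds per digit of accuracy, up to absolute constants. The ladder bounds hold for all $\chi\le X$.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{llll}
 & States & Tuned to & Rounds per digit\\ \hline
NIDS~\cite{NIDS} & $2$ & no graph data & $\kappa+\chi$\\
Optimal methods~\cite{Kovalev,OGT} & $O(1)$ & the value of $\chi$ & $\sqrt{\kappa\chi}$\\
Reduced ladder & $s$ & the bound $X$ & $s^2\kappa\,X^{1/(4s-6)}\sqrt\chi$\\
Full dyadic ladder & $\lceil\log_4X\rceil+3$ & the bound $X$ & $(\sqrt\kappa+\log X)\sqrt\chi$
\end{tabular}
\end{table}

\subsection{Example: two-state algorithms}

The proof of Theorem~\ref{thm:nec} identifies the scales of an algorithm. They are the numbers $\max\{1,1/|1-z|\}$, where $z\ne1$ is a root of $Q(\cdot,0)$. For the canonical form of~\cite{Canonical} with stepsize $\alpha$, the matrix $M(0)$ has eigenvalues $1$ and $1-\alpha m$. Convergence forces $0<\alpha m<2$, and then
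\[
T(\chi)=\Omega\Bigl(\frac1{\alpha m}+\alpha m\chi\Bigr)
\]
for every choice of the other four parameters. Thus the linear dependence of NIDS on $\chi$ is shared by every two-state algorithm with a fixed stepsize.

\section{Conclusion}

We showed that a linear distributed algorithm can use memory in place of knowledge of the network. Each state beyond the second provides acceleration at one more scale. With logarithmically many states, the remaining cost is a logarithm added to $\sqrt\kappa$, and no linear algorithm with preset coefficients avoids it.

Our measure of cost is the number of iterations. The dyadic ladder sends $O(\log X)$ vectors per round and evaluates a gradient in every round, and we have not optimized its constants. The lower bounds do not cover nonlinear schemes that estimate the spectral gap while they run. The exact exponent for $s$ states when $T(1)$ may grow with $X$ also remains open, within the interval given above.

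\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:suff}}\label{app:suff}

We prove one dissipation inequality for the local steps and one for the ladder, and then add them.

\paragraph{Error coordinates.}
Let $F(y)=\sum_i\bigl(\frac2mf_i(y_i)-\frac12\|y_i\|^2\bigr)$, so that $g=\nabla F(y)$. This function is $1$-strongly convex with a $(2\kappa-1)$-Lipschitz gradient. In both versions of the algorithm $\alpha\beta(1+\gamma)=\gamma$. Given \eqref{A4}, step \eqref{A2} is therefore equivalent to
\begin{equation}\label{eq:p}
p^+=(1-\beta)p+\beta(x-\gamma v^+).
\end{equation}
It follows that the algorithm has the fixed point
\[
x_i=y_i=x^\star,\quad v=g=\nabla F(y),\quad p=x-\gamma v,\quad w_i=\omega_i=-\tfrac2m\nabla f_i(x^\star),\quad \zeta_j=0.
\]
From now on, all variables denote deviations from this point. We translate $F$ and subtract an affine function, so that $g=\nabla F(y)$ still holds and $\min F=F(0)=0$. The initialization and the identity $\sum_i\nabla f_i(x^\star)=0$ imply that $\omega$, $w$, and all $\zeta_j$ sum to zero over the agents at every iteration.

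Let $h=F^*-\frac\gamma2\|\cdot\|^2$, where $F^*$ is the convex conjugate. The function $h$ is strongly convex with modulus $\frac1{2\kappa-1}-\frac1{4\kappa-1}\ge\frac1{4\kappa}$. Hence $0\le h(v)\le\frac12\|v\|^2$ and $0\le h^*(p)\le2\kappa\|p\|^2$. Since $y=\nabla F^*(g)$, we have $p^+=\nabla h(g)$.

\paragraph{The local steps.}
In this part, $x,w,v,p$ are the values just after step \eqref{A4}. A subscript ``$-$'' marks the values one iteration earlier, and $\Delta x=x-x_-$, and so on. At the first iteration, the earlier values are taken to be zero in the original coordinates. With $\beta'=(1-\beta)/\beta$, we have
\[
x+v+w=0,\qquad v=(1-\alpha)v_-+\alpha g,\qquad x-\gamma v=p+\beta'\Delta p,\qquad p=\nabla h(g).
\]
Fix $0<r\le\alpha$, put $\alpha'=\alpha-r(1-\alpha)\ge0$, and define
\begin{align*}
\Gamma&=h(v)+h^*(p)-\ip vp, & U&=h(v)+\beta'\alpha'\,\Gamma+\beta'r\,h^*(p),\\
E&=\|x\|^2+\gamma\|v\|^2, & S&=\tfrac12E+U-\tfrac12\sigma^2\ip x{Lx}.
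\end{align*}
Then $\Gamma\ge0$, $U\ge0$, and $\frac14E+U\le S\le\frac12E+U$. By the Cauchy--Schwarz inequality and $1+1/\gamma=\eps^{-2}$,
\begin{equation}\label{eq:wE}
\eps^2\|w\|^2\le E.
\end{equation}

\begin{lem}\label{lem:local}
$\Delta S\le-\sigma\ip x{\zeta_1}-\sigma^2\ip x{Lx}-r\ip xw-r(E+U)$, where $\zeta_1$ is the value used in \eqref{A1}.
\end{lem}

\begin{proof}
Let $\theta=\alpha/(1-\alpha)\ge r$, so that $\Delta v=\theta(g-v)$. Convexity gives $\theta(h(g)-h(v))\ge\Delta h(v)$. Since $\ip pg=h(g)+h^*(p)$,
\begin{equation}\label{eq:l1}
\ip p{\Delta v}=\theta\bigl(h(g)-h(v)+\Gamma\bigr)\ge\Delta h(v)+r\Gamma.
\end{equation}
Adding $r\ip pv=r(h(v)+h^*(p)-\Gamma)$ yields
\begin{equation}\label{eq:l2}
\ip p{\Delta v+rv}\ge\Delta h(v)+r\,h(v)+r\,h^*(p).
\end{equation}
Next, $\Delta v+rv=(\alpha'+r)g-\alpha'v_-$. We have $\ip{\Delta p}g\ge\Delta h^*(p)$ because $g=\nabla h^*(p)$, and we have $\ip{\Delta p}{v_-}=\Delta\ip pv-\ip p{\Delta v}$. With \eqref{eq:l1}, these give
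\begin{equation}\label{eq:l3}
\ip{\Delta p}{\Delta v+rv}\ge\alpha'\Delta\Gamma+r\,\Delta h^*(p)+\alpha'r\,\Gamma.
\end{equation}
Add $\beta'$ times \eqref{eq:l3} to \eqref{eq:l2}. Since $\beta'r\le\alpha/\beta\le1$, we obtain $\ip{x-\gamma v}{\Delta v+rv}\ge\Delta U+rU$. Also,
\[
\ip x{\Delta x+rx}+\gamma\ip v{\Delta v+rv}\ge\tfrac12\Delta E+\tfrac12\|\Delta x\|^2+rE.
\]
Summing the last two inequalities and using $w=-x-v$,
\[
\Delta\bigl(\tfrac12E+U\bigr)+\tfrac12\|\Delta x\|^2+r(E+U)\le-\ip x{\Delta w}-r\ip xw.
\]
By \eqref{A1} and \eqref{A5}, $\Delta w=\sigma\zeta_1+\sigma^2Lx_-$. The lemma now follows from $\sigma^2L\preceq I$ and the identity $-2\ip x{Lx_-}=\ip{\Delta x}{L\Delta x}-\ip x{Lx}-\ip{x_-}{Lx_-}$.
\end{proof}

\paragraph{The ladder.}
Take an orthonormal eigenbasis of $L$. Fix one of the $d$ coordinates and an eigenvector with eigenvalue $\lambda>0$; we call such a pair a \emph{mode}. In this part, $x,w,\omega,\zeta_j$ are the scalar components in that mode. Put
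\[
\eta_j=\lambda^{-j/2}\zeta_j,\qquad \mu=\sigma\sqrt\lambda,\qquad t_j=\sigma(\tau_j^{-1}+\lambda),\qquad d_j=c_j^2t_j,
\]
and set $c_0=\eta_0=\eta_{N+1}=0$. The sequences $c_j$, $t_j$, and $d_j$ are nondecreasing. Steps \eqref{A1} and \eqref{A5}--\eqref{A7} become
\begin{equation}\label{eq:mode}
\begin{gathered}
w=\omega+\mu\eta_1,\qquad \omega^+=w+\mu^2x,\\
\eta_j^+-\eta_j=\mu(c_{j-1}\eta_{j-1}-c_j\eta_{j+1})-d_j\eta_j+\mu x\,[j=1].
\end{gathered}
\end{equation}
We modify the energy $\frac12\|\eta\|^2$ by cross terms, following the idea of hypocoercivity~\cite{Villani}.

\begin{lem}\label{lem:ladder}
There is an absolute constant $\delta\in(0,1)$ with the following property. Suppose $1\le J\le N$ and
\begin{equation}\label{eq:nu}
0<\nu\le\frac\delta\Lambda\min\Bigl\{t_J,\frac{\mu^2}{t_J}\Bigr\},\qquad r=\frac{\eps\nu}8.
\end{equation}
Define $Z(\eta)=\sum_{1\le j<J}c_j\eta_j\eta_{j+1}$ and $R=\frac12\|\eta\|^2-\frac\nu\mu Z(\eta)+\frac r\mu\,\omega\eta_1$. Then
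\begin{gather}
\bigl|R-\tfrac12\|\eta\|^2\bigr|\le\tfrac1{32}\bigl(\|\eta\|^2+\eps^2\omega^2\bigr),\label{eq:Ra}\\
R^+-R\le\mu x\eta_1+\mu^2x^2+rxw+\tfrac r4(x^2+\eps^2w^2)-\tfrac\nu2\min\{\eps,\tfrac1N\}\|\eta\|^2.\label{eq:Rb}
\end{gather}
\end{lem}

\begin{proof}
The minimum in \eqref{eq:nu} is at most the geometric mean $\mu$, so $\nu/\mu\le\delta/\Lambda\le\delta$. Since $c_j^2\le128$, inequality \eqref{eq:Ra} holds for small $\delta$. For \eqref{eq:Rb}, let $e_j=c_j^2-c_{j-1}^2$ and
\[
D=\mu^2x^2+\sum_jd_j\eta_j^2,\qquad G=\sum_je_j\eta_j^2.
\]
We have $e_1=\eps$, $e_2\ge63$, and $e_j=64/N$ for $j\ge3$, as far as these indices exist. In all cases $e_j\le c_j^2\le2Ne_j$. We bound the changes in the three terms of $R$ in turn.

\emph{First term.} Let $\psi$ be the vector $\eta^+-\eta$ without the input $\mu x$. Since $\mu^2c_j^2\le\sigma d_j$ and $d_j\le256\sigma$,
\[
\|\psi\|^2\le3\sum_j(2\mu^2c_j^2+d_j^2)\eta_j^2\le774\,\sigma\sum_jd_j\eta_j^2\le\tfrac12\sum_jd_j\eta_j^2.
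\]
Hence $\|\eta^+-\eta\|^2\le\frac32\mu^2x^2+3\|\psi\|^2\le\frac32D$. The coupling in \eqref{eq:mode} is skew-symmetric, so
\begin{equation}\label{eq:t1}
\tfrac12\|\eta^+\|^2-\tfrac12\|\eta\|^2=\mu x\eta_1-\sum_jd_j\eta_j^2+\tfrac12\|\eta^+-\eta\|^2\le\mu x\eta_1+\mu^2x^2-\tfrac14D.
\end{equation}

\emph{Second term.} Substitute \eqref{eq:mode} into $Z$. The products $\eta_{j-1}\eta_{j+1}$ telescope, which leaves
\begin{align*}
Z(\eta^+)-Z(\eta)={}&\mu\sum_{j<J}e_j\eta_j^2-\mu c_{J-1}^2\eta_J^2+Z(\eta^+-\eta)+\mu c_1x\eta_2\,[J>1]\\
&-\mu c_{J-1}c_J\eta_{J-1}\eta_{J+1}-\sum_{j<J}c_j(d_j+d_{j+1})\eta_j\eta_{j+1}.
\end{align*}
Multiply by $-\nu/\mu$. For $j\ge J$ we have $\nu c_j^2\le\delta d_j$, so the first three terms contribute at most $-\nu G+O(\delta)D$. The fourth contributes at most
\[
\nu\sqrt\eps\,|x\eta_2|\le\tfrac r8x^2+16\nu\eta_2^2.
\]
By the Cauchy--Schwarz inequality, the second line contributes $O(\sqrt{DY})$, where
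\[
Y=\frac{\nu^2}{t_J}\,c_{J-1}^2\eta_{J-1}^2+\sum_{j<J}\frac{\nu^2t_{j+1}}{\mu^2}\,c_j^2\eta_j^2.
\]
If $J=1$, then $Y=0$. Otherwise there are two cases.
\begin{itemize}[itemsep=0mm,topsep=1mm]
\item If $\Lambda=N$, then every fraction in $Y$ is at most $\delta\nu/N$ by \eqref{eq:nu}. So $Y\le4\delta\nu G$.
\item If $\Lambda<N$, then $t_{j+1}\le\Lambda t_j$ for all $j<N$. By \eqref{eq:nu}, $\nu^2/t_J\le\delta^2t_{J-1}$ and $\nu^2t_{j+1}/\mu^2\le\delta^2t_j$. So $Y\le2\delta^2D$.
\end{itemize}
In every case,
\begin{equation}\label{eq:t2}
-\tfrac\nu\mu\bigl(Z(\eta^+)-Z(\eta)\bigr)\le-\nu G+\tfrac r8x^2+16\nu\eta_2^2+O(\sqrt\delta)(D+\nu G).
\end{equation}

\emph{Third term.} From $\omega^+\eta_1^+-\omega\eta_1=\omega^+(\eta_1^+-\eta_1)+(\omega^+-\omega)\eta_1$ and \eqref{eq:mode},
\[
\tfrac r\mu(\omega^+\eta_1^+-\omega\eta_1)=rxw+r(\eta_1^2+\mu x\eta_1+\mu^2x^2)-r\omega^+\bigl(c_1\eta_2+d_1\eta_1/\mu\bigr).
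\]
The middle term is at most $2r\eta_1^2+2r\mu^2x^2\le\frac14\nu\eps\eta_1^2+\delta D$. The last term is at most
\[
\frac r{16}\eps^2(\omega^+)^2+\frac{8r}{\eps^2}\Bigl(\eps\eta_2^2+\frac{d_1^2\eta_1^2}{\mu^2}\Bigr)\le\frac r8(x^2+\eps^2w^2)+\nu\eta_2^2+\delta D,
\]
where we used $8r=\eps\nu$, $d_1=\eps t_1$, and $\nu t_1\le\delta\mu^2$.

Add these bounds to \eqref{eq:t1} and \eqref{eq:t2}. Since $\frac14\eps\eta_1^2+17\eta_2^2\le\frac13G$,
\[
R^+-R\le\mu x\eta_1+\mu^2x^2+rxw+\tfrac r4(x^2+\eps^2w^2)-\tfrac14D-\tfrac23\nu G+O(\sqrt\delta)(D+\nu G).
\]
For small $\delta$, the last three terms sum to at most $-\frac12\nu G$. Finally, $G\ge\min\{\eps,1/N\}\|\eta\|^2$.
\end{proof}

\paragraph{Combining the inequalities.}
Let $J$ minimize $\tau_j+\chi/\tau_j$. For every $\lambda\in[1/\chi,1]$,
\[
t_J\ge\frac\sigma{\min\{\tau_J,\chi\}}\ge\frac\sigma{\Phi(\chi)},\qquad
\frac{\mu^2}{t_J}\ge\frac\sigma{1+\chi/\tau_J}\ge\frac\sigma{\Phi(\chi)}.
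\]
Take $\nu=\delta\sigma/(\Lambda\Phi(\chi))$ for the full version, and $\eps$ times this value for the reduced version. Then \eqref{eq:nu} holds in every mode with the same $\nu$ and $r$, and $r\le\alpha$. The quantities $J$, $\nu$, and $r$ occur only in the analysis.

Let $V=S+\sum R^+$, where the sum is over all modes, and let $\|\eta\|^2$ now also include all modes. By \eqref{eq:wE} and \eqref{A5}, $\eps^2\|\omega^+\|^2\le4E$. So \eqref{eq:Ra} gives
\[
V=\Theta\bigl(E+U+\|\eta^+\|^2\bigr).
\]
The vectors $\zeta_1$, $Lx$, and $w$ have no component along $\1$. The three inner products in Lemma~\ref{lem:local} therefore cancel the first three terms of \eqref{eq:Rb} summed over the modes. Using \eqref{eq:wE} once more,
\[
V-V_-\le-\tfrac r2(E+U)-\tfrac\nu2\min\{\eps,\tfrac1N\}\|\eta\|^2\le-\Omega\Bigl(\frac\nu{\sqrt\kappa+N}\Bigr)V,
\]
where the last step uses $\|\eta^+\|^2=O(\|\eta\|^2+E)$.

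Before the first iteration $\eta=0$, and the bounds on $h$ and $h^*$ give $V=O(\kappa R_0^2)$. Hence $\sqrt E\le O(\sqrt\kappa)R_0(1-1/\bar T)^k$ at iteration $k$, with $\bar T=O((\sqrt\kappa+N)/\nu)$. We may take $\bar T\ge2/\beta$. The vectors $x$, $v$, and $w$ have norms $O(\sqrt{\kappa E})$, so they are bounded by $O(\kappa)R_0(1-1/\bar T)^k$. Summing the geometric series in \eqref{eq:p} gives the same bound for $p$, and \eqref{A2} gives it for $y$. \qed

\subsection{Proof of Theorem~\ref{thm:nec}}\label{app:nec}

The notation in this proof is independent of the previous one. For each root $z\ne1$ of $Q(\cdot,0)$, define $t_j=\min\{1,|z-1|\}$ and $\tau_j=1/t_j$. By Lemma~\ref{lem:tf}(b), there are between $1$ and $s-1$ such roots, and the largest value $t_*$ of the $t_j$ satisfies $t_*\ge1-\rho(1)$. Hence $s\ge2$, and the smallest scale is at most $T(1)$. Repeat a scale if necessary to obtain $s-1$ of them.

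Fix $\chi$ with $T(\chi)<\infty$, and write $a=1/\chi$ and $\rho=\rho(\chi)$. It suffices to show
\begin{equation}\label{eq:goal}
1-\rho\le O(s^3)\max_j\min\{t_j,a/t_j\}.
\end{equation}
If $t_*\le\sqrt a$, this follows from $1-\rho\le1-\rho(1)\le t_*$. Otherwise $\chi>1$. Let $t'$ be the smallest $t_j$ above $\sqrt a$. Let $t$ be the largest $t_j$ not above $\sqrt a$, with $t=0$ if there is none. We prove
\begin{equation}\label{eq:gap}
1-\rho\le t+O(s^3)\,a/t',
\end{equation}
which implies \eqref{eq:goal}. Put
\[
\ell=\frac{t'}{1000s},\qquad b=\Bigl(\frac\ell{1000s}\Bigr)^2,\qquad b_0=\Bigl(\frac\ell{16}\Bigr)^2.
\]
If $a>b$, then Corollary~\ref{cor:poles} gives $1-\rho\le4\sqrt a\le4a/\sqrt b$, and \eqref{eq:gap} follows. So assume $a\le b$. Write the roots of $Q(\cdot,\lambda)$ as $1+p_j(\lambda)$. At $\lambda=0$, each root satisfies either $|p_j|\le t\le\sqrt b$ or $|p_j|\ge t'$.

\paragraph{The two groups of poles stay apart.}
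We claim that no $p_j(\lambda)$ lies on the circle $|p|=\ell$ when $\lambda$ is complex and $|\lambda|\le b$. Consider the test function
\[
\psi(p)=\frac{-\ell p}{(\ell-p)^2}=\frac1{2-p/\ell-\ell/p}.
\]
On the half-plane $\re p\le\ell/2$ we have $|\ell-p|\ge\max\{\ell/2,|p|\}$, and therefore
\[
|\psi(p)|\le\min\{2,\ 4|p|/\ell,\ \ell/|p|\},\qquad |\psi'(p)|=\frac{\ell\,|\ell+p|}{|\ell-p|^3}\le\frac{12}\ell.
\]
The second formula for $\psi$ shows that $\re\psi\ge0$ when $\re p\le0$. It also shows that $\psi$ is real and at least $\frac14$ when $|p|=\ell$ and $p\ne\ell$.

By Corollary~\ref{cor:poles}, $\re p_j(\lambda)\le\ell/2$ for $|\lambda|\le b_0$. The sum $\Psi(\lambda)=\sum_j\psi(p_j(\lambda))$ is a symmetric rational function of the roots, so it is analytic on this disk, where $|\Psi|\le2s$. Moreover, $|\Psi(0)|\le s\max\{4\sqrt b/\ell,\ \ell/t'\}=0.004$. The Schwarz lemma gives
\[
|\Psi(\lambda)|\le0.004+4s\,b/b_0<0.01\qquad\text{for }|\lambda|\le b.
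\]
For such $\lambda$, Corollary~\ref{cor:poles} also gives $\re p_j\le8\sqrt b$. The bound on $\psi'$ then yields $\re\psi(p_j)\ge-96\sqrt b/\ell=-0.096/s$ for every $j$. A root on the circle would force $\re\Psi\ge0.25-0.096$, a contradiction. This proves the claim.

\paragraph{The slow poles stay slow.}
By the claim and the argument principle, the number $n_0$ of roots with $|p_j|<\ell$ is constant on $|\lambda|\le b$, and their sum $e(\lambda)=\sum_{|p_j|<\ell}p_j(\lambda)$ is analytic there. We have $n_0\ge1$ because $Q(1,0)=0$. Also $|e|\le n_0\ell$ and $|e(0)|\le n_0t$. By the Schwarz lemma,
\[
|e(a)|\le n_0t+2n_0\ell\,a/b.
\]
On the other hand, Lemma~\ref{lem:tf}(a) gives $\re p_j(a)\le-(1-\rho)$ for every $j$, so $|e(a)|\ge n_0(1-\rho)$. Since $\ell/b=10^9s^3/t'$, this proves \eqref{eq:gap}. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

The upper bound was derived at the start of Section~\ref{sec:scales}. The lower bound uses the logarithmic integral that also governs fast decreasing polynomials~\cite{Totik}. Suppose \eqref{eq:K} holds, and allow the coefficients and the number of states to vary with $k$.

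\paragraph{A limiting form of \eqref{eq:poisson}.}
Let $0<a\le\frac12$, and let $\varphi_k$ be polynomials of degree at most $k+1$ with $\varphi_k(0)\to1$. Suppose that $\limsup_k\frac1k\log|\varphi_k(\lambda)|\le-r(\lambda)$ on $[a,1]$, where $r$ is positive and continuous. The closed sets $\{\lambda\in[a,1]:|\varphi_k(\lambda)|\le1\text{ for all }k\ge k_0\}$, $k_0=1,2,\dots$, cover $[a,1]$. By Baire's theorem, one of them contains an interval. Inequality \eqref{eq:bern}, transferred to this interval by an affine change of variable, bounds $\frac1k\log|\varphi_k|$ from above on $[a,1]$ uniformly in $k\ge k_0$. We may therefore divide \eqref{eq:poisson} by $k$ and apply Fatou's lemma to obtain
\begin{equation}\label{eq:budget}
\int_a^1r(\lambda)\,\frac{\sqrt a\,\mathrm d\lambda}{\pi\lambda\sqrt{(\lambda-a)(1-\lambda)}}\le4\sqrt a.
\end{equation}

\paragraph{The term $\log X$.}
Take $f_i(x)=\frac m2(x-q_i)^2$, and subtract the trajectory for $q=0$ to remove the initial state. Each iteration uses one round, so the result is $y^k=\varphi_k(L)q$, where $\varphi_k$ has degree at most $k+1$ and does not depend on the graph. The choice $q=\1$ shows that $\varphi_k(0)\to1$.

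For $\lambda\in[1/X,1]$, use the graph and the vector $q$ of \eqref{eq:graph} below. Then \eqref{eq:K} with $\chi=1/\lambda$ gives $\limsup_k|\varphi_k(\lambda)|^{1/k}\le1-\sqrt\lambda/K$. So \eqref{eq:budget} holds with $a=1/X$ and $r(\lambda)=\sqrt\lambda/K$. Since $(\lambda-a)(1-\lambda)\le\lambda$,
\[
4\ge\frac1{\pi K}\int_{1/X}^1\frac{\mathrm d\lambda}\lambda=\frac{\log X}{\pi K}.
\]

\paragraph{The term $\sqrt\kappa$.}
Since $K\ge T(1)\ge1$, we may assume $\kappa\ge2$. On a graph with $\lambda_2=1$, give every agent the function $\frac12\theta\kappa m(x-1)^2$ with $\theta\in[1/\kappa,1]$, and subtract the trajectory for $\frac12\theta\kappa mx^2$. The error $1-y_i^k$ is a polynomial in $\theta$ of degree at most $k$ that equals $1$ at $\theta=0$. So \eqref{eq:budget} holds with $a=1/\kappa$ and $r\equiv1/K$, which gives $K\ge\sqrt\kappa/4$. \qed

\subsection{Proofs of Lemmas~\ref{lem:tf} and~\ref{lem:poly}}\label{app:lem}

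\paragraph{Lemma~\ref{lem:tf}.}
For $\lambda\in(0,1]$, the matrix
\begin{equation}\label{eq:graph}
L=I-\tfrac13\1\1^{\mathsf T}-\tfrac{1-\lambda}6\,qq^{\mathsf T},\qquad q=(1,1,-2)^{\mathsf T},
\end{equation}
is the Laplacian of a triangle with positive weights. Its eigenvalues are $0,\lambda,1$, and $Lq=\lambda q$. Run the algorithm with $f_i(x)=\frac m2(x-q_i)^2$, so that $x^\star=0$, and subtract the trajectory for $f_i(x)=\frac m2x^2$. The result is $q$ times the step response of $H(\cdot,\lambda)$. Hence, for $\lambda\in[1/\chi,1]$, the function $H(\cdot,\lambda)$ has no pole in $|z|>\rho(\chi)$, and $H(1,\lambda)=0$. The same argument with data $q=\1$, on a graph with $\lambda_2=1$, shows that $H(\cdot,0)$ has no pole in $|z|>\rho(1)$ and that $H(1,0)=1$.

The resultant of $P$ and $Q$ with respect to $z$ is a nonzero polynomial. So for all but finitely many $\lambda$, every root of $Q(\cdot,\lambda)$ is a pole of $H(\cdot,\lambda)$. Part (a) follows by continuity of the roots.

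Next, $P(1,\lambda)$ vanishes on the interval $[1/\chi,1]$, so $P(1,0)=0$. Since $H(1,0)=1$, this forces $Q(1,0)=0$. Finally, $H(\cdot,0)$ is nonzero and strictly proper, so it has a pole. This pole is a root of $Q(\cdot,0)$ with $|z|\le\rho(1)<1$, which proves (b). \qed

\paragraph{Lemma~\ref{lem:poly}.}
Let $\mathcal G$ be the Green function of the complement of $[a,1]$ with pole at infinity. With $u=(\lambda-a)/(1-a)$ and the appropriate branch of the square root,
\[
\mathcal G(\lambda)=\log\bigl|1-2u+2\sqrt{u^2-u}\bigr|\le2\operatorname{arcsinh}\sqrt{|u|}\le2\sqrt{|u|}.
\]
If $|\lambda|\le b$ and $b\ge a$, then $|u|\le4b$, so $\mathcal G(\lambda)\le4\sqrt b$. The function $\log|\varphi|-k\mathcal G$ is subharmonic and bounded above on the complement of $[a,1]$ in the Riemann sphere, and its boundary values are $\log|\varphi|$. The maximum principle gives \eqref{eq:bern}. The value of this function at $0$ is at most the integral of its boundary values against harmonic measure~\cite[Ch.~4]{Ransford}. The harmonic measure at $0$ is the image of the arcsine law on $[1,1/a]$ under $\lambda\mapsto1/\lambda$, which is the measure in \eqref{eq:poisson}. \qed

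\end{document}
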